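# One More Knot: Testing and Selecting Functional Predictors when the Number of B-splines Is Chosen from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional predictors can be tested and selected by expanding their coefficients in B-splines and comparing residual sums of squares. The theory of this method fixes the number of B-splines in advance, although that number is often chosen by GCV, AIC or BIC. For Gaussian curves and smooth coefficients, we find the joint limit law of the chosen number and the likelihood ratio statistic. After GCV or AIC, the test rejects a true null hypothesis with probability tending to one, even if the tested predictor is independent of all other variables. BIC is exactly the borderline case, with an explicit limiting size above the nominal level. Refitting with one more equally spaced knot restores the level for all these criteria, with no loss of local power. We also give necessary and sufficient conditions for the resulting variable selection to be consistent.

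*Keywords:* B-splines, functional data, generalized cross-validation, likelihood ratio test, post-selection inference

## 1. Introduction

A regression on several curves requires two choices: which curves to keep, and how many basis functions to give their coefficients. Both are usually made from the same sample, but they are usually analyzed separately.

Collazos, Dias and Zambom (2016) make the first choice by testing. They expand the coefficients in B-splines, compute a likelihood ratio p-value for each predictor, and apply a Bonferroni or false discovery rate correction. Their consistency theorem takes the bases as given before the regression is fitted. Later work includes the regression-based test of Lundborg, Shah and Peters (2022) and the penalized selector of Guo, Li and Hsing (2023). Hilgert, Mas and Verzelen (2013) avoid choosing a dimension by combining tests over dyadic numbers of principal components.

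For the second choice, criteria such as generalized cross-validation (GCV) are asymptotically optimal for prediction (Li, 1987), and Härdle, Hall and Marron (1988) found the limit law of the selected bandwidth in kernel regression. Selection can invalidate later inference (Leeb and Pötscher, 2005), and Kang (2021) enlarges critical values to cover a search over the number of series terms. Still, the choice looks harmless when the selected dimension $\hat p$ satisfies $\hat p/p_0\to1$ for a deterministic $p_0\to\infty$. With nested bases, a sum of squares behaves like a partial sum in the dimension, and Anscombe's (1952) theorem allows such a random index.

In this paper we ask whether the procedure of Collazos et al. remains valid when a standard criterion chooses the number of B-splines. We work in a setting where their statistic has an exact null distribution for every fixed number of B-splines and where $\hat p/p_0\to1$. Nevertheless, after GCV the size of the test tends to one. Spline spaces with consecutive numbers of equal intervals are far from nested, so each fits some noise of its own. The criterion favors a space in which the irrelevant predictors happen to fit well. This also suggests the remedy, which is to test in the next space.

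We have two objectives. The first is the joint limit law of $\hat p$ and the test statistic. The second is to characterize the levels at which the selection is consistent. To our knowledge, neither this limit law nor the remedy has been obtained before.

Section 2 describes the model. Section 3 treats testing and variable selection, and Section 4 evaluates the constants. The proofs are in the Appendix.

## 2. The functional regression model

For a fixed $M\ge2$, we observe $n$ independent copies of $(y,x_1,\dots,x_M)$, where
$$y=\beta_0+\sum_{m=1}^M\int_0^1x_m(t)\beta_m(t)\,dt+\varepsilon .$$
Let $S_p$ be a space of splines of order $d\ge1$ (degree $d-1$) with simple knots at the multiples of $1/p$, and let $\nu_p$ be its dimension. We assume the following throughout.

**Condition (C1).** The error is independent of the curves and has mean zero, variance $\sigma^2>0$ and a finite fourth moment. The curves are jointly Gaussian, with $\mathrm{Cov}(x_m(t),x_{m'}(t'))=\Sigma_{mm'}K(t,t')$ for a positive definite matrix $\Sigma$.

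**Condition (C2).** One of the following holds.

- (i) *Brownian curves.* $K(t,t')=\min(t,t')$, and $S_p$ is spanned by the $\nu_p=p+d-1$ ordinary B-splines. We put $a=1$.
- (ii) *Periodic curves.* $K(t,t')=\sum_{j\in\mathbb Z}f_je^{2\pi \mathrm ij(t-t')}$, where $f_j=f_{-j}>0$ and $f_j=|2\pi j|^{-2a}(1+O(1/|j|))$ with $a>1/2$. The space $S_p$ is spanned by the $\nu_p=p$ periodic B-splines.

**Condition (C3).** Each $\beta_m$ has $d+1$ continuous derivatives, on the circle in case (ii), and $\beta_m^{(d)}\not\equiv0$ for some $m$.

The last requirement says that no finite number of B-splines is exact, so that there is a dimension to choose. We write $s=d+a>3/2$ and $\|g\|_K^2=\iint g(t)K(t,t')g(t')\,dt\,dt'$.

As in the numerical work of Collazos et al., all predictors receive the same number of basis functions. Let $RSS(p)$ be the residual sum of squares of the least squares fit with an intercept and all coefficients in $S_p$. This fit has $k_p=1+M\nu_p$ parameters, and it is unchanged if the curves are first projected on $S_p$ in $L^2$. Let $\hat p$ minimize
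$$IC(p)=n\log\{RSS(p)/n\}+\lambda k_p$$
over the range $k_p\le\sqrt n/\log n$ allowed in that paper. The penalty $\lambda=\lambda_n$ is deterministic, with $2\le\lambda\le n^{o(1)}$. AIC has $\lambda=2$ and BIC has $\lambda=\log n$. All results for $\lambda=2$ also hold for GCV, which minimizes $RSS(p)/(1-k_p/n)^2$.

## 3. Methodology

### 3.1. Testing after choosing the basis

Let $RSS_0^r(p)$ be the residual sum of squares without predictor $r$. The likelihood ratio statistic for $H_0^r:\beta_r=0$, and its standardized form, are
$$T_r(p)=\frac{RSS_0^r(p)-RSS(p)}{RSS(p)/n},\qquad Z_r(p)=\frac{T_r(p)-\nu_p}{\sqrt{2\nu_p}} .$$
The p-value $\pi_r(p)$ is the upper tail of $\chi^2_{\nu_p}$ at $T_r(p)$.

Under $H_0^r$, the part of $x_r$ not explained by the other curves is Gaussian and independent of those curves and of $y$. By rotation invariance, $(n-k_p)T_r(p)/(n\nu_p)$ is exactly $F_{\nu_p,n-k_p}$ for each fixed $p$. Thus (C1) rules out approximation bias as a cause of false rejections.

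The effect of choosing $p$ depends on two constants. Let
$$w(x)=\frac{|x|^{-2s}}{\sum_{l\in\mathbb Z}|x+l|^{-2s}},\qquad \theta=1-\int_{\mathbb R}w^2,$$
where $w$ is extended continuously to the integers. Since $\int w=1$ and $0<w<1$ almost everywhere, $0<\theta<1$. With $\zeta$ the Riemann zeta function, let
$$C_\beta=\frac{2\zeta(2s)}{(2\pi)^{2s}}\sum_{m,m'}\Sigma_{mm'}\int_0^1\beta_m^{(d)}\beta_{m'}^{(d)}>0 .$$
Write $\Pi_p$ for the orthogonal projection on $S_p$ in the norm $\|\cdot\|_K$. The approximation error is $e_p=(\beta_m-\Pi_p\beta_m)_{m\le M}$, measured with the inner product $\langle g,h\rangle=\sum\Sigma_{mm'}\langle g_m,h_{m'}\rangle_K$.

**Lemma 3.1.** *There are constants $\gamma<1$ and $C$ such that, for all large $p$ and all $p<p'\le2p$, with $\Delta=(p'-p)/p$:*

*(a) $|\mathrm{tr}(\Pi_p\Pi_{p'})/p-(1-\theta)|\le C\Delta$;*

*(b) $\|e_p\|^2=C_\beta p^{-2s}(1+O(1/p))$;*

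*(c) $|\langle e_p,e_{p'}\rangle|/(\|e_p\|\|e_{p'}\|)\le\min\{\gamma,\,C/(p'-p)\}+C\sqrt\Delta$.*

For nested spaces the ratio in (a) would tend to one. Define
$$p_0=\Big\{\frac{2sC_\beta n}{\sigma^2M(\lambda-1)}\Big\}^{1/(2s+1)},\qquad \tau=\theta+\frac{\lambda-1}{s},\qquad u_n=\sqrt{\frac{3\log n}{4s+2}},$$
$$\rho_n=\frac{\theta}{\sqrt{M\tau}},\qquad \mu_n=\rho_nu_n,\qquad \omega_n^2=\frac{\sqrt{2M\tau}\;p_0^{3/2}}{(2s+1)(\lambda-1)Mu_n}.$$

To treat size and power together, let $\beta_r=c_n\beta^*$, where $c_n\to0$ and $\beta^*$ is fixed and as smooth as in (C3). The other coefficients are fixed and satisfy (C3) on their own. The null hypothesis is $c_n=0$, and the non-centrality parameter is
$$\delta_n=\frac{n\|\beta_r\|_K^2}{\sigma^2(\Sigma^{-1})_{rr}} .$$

**Theorem 3.2.** *If $\delta_n=O(\sqrt{p_0})$, then each of the vectors*
$$\left(\frac{\hat p-p_0}{\omega_n},\ \frac{Z_r(\hat p)-\delta_n/\sqrt{2p_0}-\mu_n}{\sqrt{1-\rho_n^2}}\right),\qquad\left(\frac{\hat p-p_0}{\omega_n},\ Z_r(\hat p+1)-\frac{\delta_n}{\sqrt{2p_0}}\right)$$
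*converges in distribution to a pair of independent standard normal variables.*

Choosing the basis thus adds a spurious non-centrality $\mu_n\sqrt{2p_0}$, which is present at $\hat p$ and absent at $\hat p+1$. Note that $S_{\hat p+1}$ has $\hat p+1$ equal intervals, so all interior knots move.

For GCV, the relative error of $\hat p$ has order $(p_0\log p_0)^{-1/4}$. The kernel bandwidths of Härdle et al. are much more stable: their relative error has the order of the inverse square root of the effective dimension.

Let $\bar\Phi$ be the standard normal upper tail, and let $\bar\Phi(z_\alpha)=\alpha\in(0,1)$.

**Corollary 3.3.** *(a) Under $H_0^r$, if $\lambda/\log n\to c\in[0,\infty]$, then*
$$P(\pi_r(\hat p)\le\alpha)\to\bar\Phi\left(z_\alpha-\theta\sqrt{\frac{3s}{(4s+2)Mc}}\right).$$
*The limit is one for GCV and AIC, and lies strictly between $\alpha$ and one for BIC. The size tends to $\alpha$ if and only if $\lambda/\log n\to\infty$.*

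*(b) Under the conditions of Theorem 3.2,*
$$P(\pi_r(\hat p+1)\le\alpha)=\bar\Phi\big(z_\alpha-\delta_n/\sqrt{2p_0}\big)+o(1).$$
*This is also the rejection probability of the infeasible test that uses $\lfloor p_0\rfloor$.*

### 3.2. Consistency of test based selection

Now let all coefficients be fixed, and suppose that $I_0=\{m:\beta_m\ne0\}$ omits at least one predictor. Let $\hat I(p)$ be the set selected from $\pi_1(p),\dots,\pi_M(p)$ at level $q=q_n\in(0,1)$, by either the Bonferroni rule or the rule of Benjamini and Yekutieli (2001).

**Theorem 3.4.** *Assume that $\log(1/q)=o(n)$.*

*(a) $P(\hat I(\hat p)=I_0)\to1$ if and only if $\sqrt{2\log(1/q)}-\mu_n\to\infty$. If this difference tends to $-\infty$, then every predictor is selected with probability tending to one.*

*(b) $P(\hat I(\hat p+1)=I_0)\to1$ if and only if $q\to0$.*

For fixed $M$ and preassigned bases, the theorem of Collazos et al. allows $q$ to vanish arbitrarily slowly. This remains true after BIC. After GCV or AIC, the level $q=n^{-\kappa}$ is consistent exactly when
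$$\kappa>\frac{3\theta^2}{(8s+4)M(\theta+1/s)} .$$
Hence $q=1/\log n$ eventually selects everything, while their suggested level of order $n^{-1/2}$ remains consistent.

## 4. Numerical illustration

The table evaluates the limiting formulas for two Brownian predictors. It does not report simulations.

| B-splines | $s$ | $\theta$ | $\mu_n/\sqrt{\log n}$, GCV | Limiting size at $\alpha=0.05$, BIC |
|---|---|---|---|---|
| constant | 2 | 0.126 | 0.062 | 0.058 |
| linear | 3 | 0.082 | 0.042 | 0.055 |
| cubic | 5 | 0.050 | 0.026 | 0.053 |

The divergence after GCV is slow, and we do not claim a large distortion at ordinary sample sizes. The results show that the chi-square calibration at $\hat p$ has no asymptotic justification under the usual criteria, and that one extra refit supplies one.

## Appendix

We may take $\sigma=1$ by rescaling. We may also take $\Sigma=I$, by orthonormalizing the predictors with predictor $r$ placed last. Since all predictors share $S_p$, this changes neither the full nor the reduced fit. It preserves $C_\beta$ and gives $\delta_n=n\|\beta_r\|_K^2$. Hats on functions denote Fourier coefficients, and $\ell=\log n$.

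### Proof of Lemma 3.1

The Fourier description of spline projections used here is classical (see de Boor, DeVore and Ron, 1994). The Bernoulli polynomial form of the error is due to Barrow and Smith (1978). We need both with rates.

*Part (a).* Consider case (ii), and put $v_j=\sqrt{f_j}\,|2\pi j|^{-d}$ for $j\neq0$. The map
$$g\mapsto\big(\sqrt{f_0}\,\hat g(0),\ (v_j\widehat{g^{(d)}}(j))_{j\ne0}\big)$$
is an isometry from $\|\cdot\|_K$ into square-summable sequences. The $d$th derivative of a periodic spline is a combination of point masses at the knots, with total mass zero. So the complexified image of $S_p$ is spanned by the unit vector at $0$ and the orthogonal vectors $(v_j1\{j\equiv h \bmod p\})_j$, $h\not\equiv0$.

Suppose first that $v_j=|2\pi j|^{-s}$. Then $\Pi_p$ has entries $\sqrt{w(j/p)w(j'/p)}\,1\{j\equiv j'\bmod p\}$. With $L=\mathrm{lcm}(p,p')\ge p'/\Delta$,
$$\mathrm{tr}(\Pi_p\Pi_{p'})=\sum_{j\equiv j'\bmod L}a_ja_{j'},\qquad a_j=\sqrt{w(j/p)w(j/p')}.$$
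The function $w$ is Lipschitz and $w(x)\le\min(1,|2x|^{-2s})$. The terms with $j=j'$ therefore sum to
$$\sum_jw(j/p)^2+O(p\Delta)=p(1-\theta)+O(p\Delta),$$
where we used $p\Delta\ge1$. In every other term, one index has modulus at least $L/2$. By Cauchy–Schwarz, the $a_j$ sum to at most one over any class modulo $L$. These terms thus total at most $2\sum_{|j|\ge L/2}a_j=O(p\Delta^{2s-1})$, which proves (a) for these weights.

For general $v_j$, represent each class by $0<|h|\le p/2$ and divide its vector by $v_h$. The result differs from the one just treated by $O(|h/p|^s/|h|)=O(1/p)$ in norm. Hence $\Pi_p$ changes by $O(1)$ in trace norm.

In case (i), $g\mapsto\int_t^1g$ is an isometry into $L^2$. It maps $S_p$ onto the splines of order $s$ that vanish at $1$. Both this space and the periodic splines of order $s$ have bounded codimension among all splines of order $s$. The periodic ones correspond to $v_j=|2\pi j|^{-s}$, so the trace again changes by $O(1)$.

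*Parts (b) and (c).* We claim that for one coefficient $\beta$, after an isometry into complex $L^2[0,1]$ that does not depend on $p$,
$$\big\|p^s(\beta-\Pi_p\beta)-\psi(p\,\cdot)\beta^{(d)}\big\|=O(p^{-1/2}),\qquad p^{2s}\|\beta-\Pi_p\beta\|^2=\|\psi(p\,\cdot)\beta^{(d)}\|^2+O(1/p).\tag{1}$$
Here $\psi$ is bounded and 1-periodic, with $\hat\psi(0)=0$ and $|\hat\psi(l)|=|2\pi l|^{-s}$.

In case (ii), let $c_h=\widehat{\beta^{(d)}}(h)$, so that $\sum h^2|c_h|^2<\infty$. Discarding the frequencies $|h|\ge p/2$ changes both terms of the first difference in (1) by $O(1/p)$. For $0<|h|<p/2$, put
$$w_h=v_h^2\Big/\sum_lv_{h+lp}^2=1-O(|h/p|^{2s}).$$
The residual at $h+lp$, $l\ne0$, is
$$-c_hw_hv_{h+lp}=-c_h|2\pi lp|^{-s}(1+O(|h|/p)).$$
At $h$ it is $c_hv_h(1-w_h)=O(p^{-s-1}|hc_h|)$. Taking $\hat\psi(l)=-|2\pi l|^{-s}$ gives the first bound with error $O(1/p)$, and hence also the second.

In case (i), extend $g(t)=\int_t^1\beta$ to a $C^{s+1}$ function on $\mathbb R$. Let $b$ be the periodized Bernoulli polynomial of degree $s$, divided by $s!$. We use two standard facts (Schumaker, 2007):

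- There is a local linear projector $\mathcal Q$ onto splines of order $s$ with integer knots that is bounded in the supremum norm and commutes with integer shifts.
- The B-splines $N_l$ of mesh $1/p$ on $[0,1]$ satisfy $\|\sum c_lN_l\|^2\ge(Cp)^{-1}\sum c_l^2$.

The function $t^s/s!-b(t)$ is a spline. Also $\mathcal Qb$ has equal B-spline coefficients, so it is a constant $c_0$. Hence $(I-\mathcal Q)(t^s/s!)=b-c_0$. By rescaling and Taylor's formula, $g$ differs from a spline by $p^{-s}g^{(s)}(t)(b(pt)-c_0)+O(p^{-s-1})$, uniformly.

Since $g^{(s)}$ is within $O(1/p)$ of a spline, we can remove $c_0$. Adding an $O(p^{-s})$ multiple of the last B-spline then gives a spline $\tilde g$ with $\tilde g(1)=0$ and
$$E:=p^s(g-\tilde g)=g^{(s)}b(p\,\cdot)+O(1/p)+O(1)1_{[1-1/p,1]}.$$
Interior B-splines are orthogonal to $b(p\,\cdot)$, because their translates sum to one and $b$ has mean zero. So $\int EN_l=O(p^{-2})$, except for boundedly many $l$, for which it is $O(1/p)$. The projection of $E$ on any subspace of these splines therefore has squared norm at most $Cp\sum_l(\int EN_l)^2=O(1/p)$. This proves (1) with $\psi=-b$.

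Now put $\Xi=\sum_m(\beta_m^{(d)})^2$. This function is nonnegative, nonzero and $C^1$. Hence $|\hat\Xi(j)|\le\hat\Xi(0)\min(\gamma,C/|j|)$ for $j\ne0$ and some $\gamma<1$. We have
$$\int_0^1\psi(pt)\overline{\psi(p't)}\,\Xi(t)\,dt=\sum_{l,l'}\hat\psi(l)\overline{\hat\psi(l')}\,\hat\Xi(l'p'-lp).$$
If $p'=p$, the diagonal terms sum to $C_\beta$ and the others to $O(1/p)$, which gives (b). If $p'>p$, the diagonal is at most $C_\beta\min\{\gamma,C/(p'-p)\}$ in modulus. Off the diagonal, $|l'p'-lp|\ge p/2$ unless $|l'|>1/(2\Delta)$. Those terms total $O(1/p+\Delta^{s-1})=O(\sqrt\Delta)$, which gives (c).

When $\beta_r=c_n\beta^*$, the coefficients converge in $C^{d+1}$, so all these bounds are uniform for large $n$. $\square$

### Proof of Theorem 3.2

Fix $j\in\{0,1\}$ and consider $Z_r(\hat p+j)$. By passing to subsequences, we may assume that $\rho_n\to\rho$. Note that $p_0=n^{1/(2s+1)+o(1)}\le n^{1/4}$ for large $n$.

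*Step 1: expansion of the sums of squares.* An orthogonal transformation removes the intercept. It leaves $n-1$ independent centered Gaussian observations of the curves, and an independent error vector $\boldsymbol\varepsilon$ with $\|\boldsymbol\varepsilon\|^2=n+O_P(\sqrt n)$.

For $h=(h_1,\dots,h_M)$, let $\mathbf x(h)$ be the vector with entries $\sum_m\int x_{im}h_m$, and set
$$W(h)=\boldsymbol\varepsilon^T\mathbf x(h)/\|\boldsymbol\varepsilon\|.$$
Conditioning on $\boldsymbol\varepsilon$ shows that $W$ is exactly a centered Gaussian process with covariance $\langle h,h'\rangle$. Let $Q_{mp}$ be the sum of $W(h)^2$ over an orthonormal basis of $S_p$ placed in coordinate $m$. Put
$$F_{mp}=\frac{Q_{mp}-\nu_p}{\sqrt{2\nu_p}},\qquad U_p=\frac{W(e_p)}{\|e_p\|},\qquad b_p=n\|e_p\|^2 .$$
By (C3), $e_p\ne0$ for every $p$.

Take the full or the reduced model, with $p\le\sqrt n$. Let $e$ be the residual of $\beta$ from its coefficient space, $Q$ the sum of $Q_{mp}$ over its predictors, and $\mathbf P$ its hat matrix. Put $\eta=\ell\sqrt{p/n}$.

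The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to an orthonormal basis of the coefficient space together with $e/\|e\|$. Combining it with normal and chi-square tail bounds, we have with probability tending to one, simultaneously for all these models,
$$|W(e)|\le\ell\|e\|,\qquad |F_{mp}|\le\ell^2,\qquad\|\mathbf x(e)\|^2=n\|e\|^2(1+O(\eta)),$$
$$\|\mathbf P\mathbf x(e)\|=O(\eta\sqrt n\|e\|),\qquad\|\mathbf P\boldsymbol\varepsilon\|^2=Q(1+O(\eta)),\qquad\big|\|\boldsymbol\varepsilon\|^2-n\big|\le\ell\sqrt n.$$
The residual sum of squares is $\|\boldsymbol\varepsilon+\mathbf x(e)\|^2-\|\mathbf P(\boldsymbol\varepsilon+\mathbf x(e))\|^2$. On this event it equals
$$\|\boldsymbol\varepsilon\|^2+n\|e\|^2+2\sqrt n\,W(e)-Q+O\{\ell^2\eta\,(n\|e\|^2+p)\}.\tag{2}$$

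For $p\in[p_0/2,2p_0]$ the remainder is $o(1)$ and $RSS(p)/n=1+O(\ell/\sqrt n)$. The residuals $e$ of the two models differ by $\Pi_p\beta_r$ in coordinate $r$, which is orthogonal to $e_p$. Therefore
$$T_r(p)=Q_{rp}+n\|\Pi_p\beta_r\|_K^2+2\sqrt n\,W(\Pi_p\beta_r)+o(1).$$
The second term is $\delta_n(1+o(1))$, and the third is $O_P(\ell\sqrt{\delta_n})$ uniformly. So, uniformly in this range,
$$Z_r(p)=F_{rp}+\delta_n/\sqrt{2p_0}+o_P(1).\tag{3}$$

*Step 2: locating $\hat p$.* Let $D_p=RSS(p)-\|\boldsymbol\varepsilon\|^2$. Up to a term that does not depend on $p$, the criterion is
$$J(p)=n\log(1+D_p/\|\boldsymbol\varepsilon\|^2)+\lambda Mp .$$
For GCV, taking logarithms gives the same expression with $\lambda=2$ and an error $O(k_p^2/n)=o(1)$, which is absorbed below.

Put $R(p)=nC_\beta p^{-2s}+(\lambda-1)Mp$. Then
$$\frac{R(xp_0)}{R(p_0)}=\frac{x^{-2s}+2sx}{2s+1},\qquad nC_\beta p_0^{-2s}=\frac{(\lambda-1)Mp_0}{2s},\qquad R''(p_0)=\frac{(2s+1)(\lambda-1)M}{p_0}.$$
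Since $b_p+p$ exceeds a fixed positive power of $n$ for every $p$, (2) gives $D_p=b_p-Mp+o(b_p+p)$ uniformly. If $b_p>\sqrt n$, then $J(p)\ge\sqrt n/4$, which is of larger order than $R(p_0)$. Otherwise $p$ is large, and Lemma 3.1(b) gives $J(p)=R(p)(1+o(1))$. Hence $\hat p/p_0\to1$ in probability.

On $[p_0/2,2p_0]$, the same two results give
$$J(p)=R(p)+2\sqrt{b_p}\,U_p-\sqrt{2\nu_p}\sum_mF_{mp}+O(\lambda).$$
The random terms are at most $p_0^{1/2+o(1)}$, while $R(p)-R(p_0)\ge(p-p_0)^2/(Cp_0)$. So with probability tending to one, $\hat p$ lies in
$$\mathcal W=\{p:|p-p_0|\le p_0^{4/5}\}.$$

Put $v=\sqrt{2M\tau p_0}$ and $t_p=(p-p_0)/\omega_n$. On $\mathcal W$ we may replace $b_p$ by $nC_\beta p_0^{-2s}$ and $\nu_p$ by $p_0$, with relative error $O(p_0^{-1/5})$. This yields
$$\frac{R(p_0)-J(p)}{v}=V_p+O(p_0^{-1/6}),\qquad V_p=\frac{\sum_mF_{mp}-\sqrt{M(\lambda-1)/s}\;U_p}{\sqrt{M\tau}}-\Lambda_p,\tag{4}$$
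where $\Lambda_p=(R(p)-R(p_0))/v=(1+o(1))\,t_p^2/(2u_n)$ uniformly on $\mathcal W$.

*Step 3: a Gaussian version.* Let $(U_p^\circ)$ be a copy of $(U_p)$. Let $\xi_m$ and $\xi_{mp}$ be standard normal variables, independent of it and of each other, and set
$$F^\circ_{mp}=\sqrt{1-\theta}\,\xi_m+\sqrt\theta\,\xi_{mp}.$$
With these variables, $V_p$ becomes $H_p-\Lambda_p$ plus a term that does not depend on $p$, where
$$H_p=\frac{\sqrt\theta\sum_m\xi_{mp}-\sqrt{M(\lambda-1)/s}\;U^\circ_p}{\sqrt{M\tau}}\sim N(0,1).$$
Let $p^\circ$ be the maximizer over $\mathcal W$. The variable
$$G_p=\sqrt\theta\,\xi_{r,p+j}-\rho_nH_p1_{\{j=0\}}$$
is independent of $H_p$. Its variance is $\theta-\rho_n^21_{\{j=0\}}\ge\theta/2$.

Write $\omega=\omega_n$, and define $u$ by $\sqrt{2\pi}\,\omega\bar\Phi(u)=1$. Then $u^2=u_n^2+O(\log\lambda+\log\ell)$. Hence $u/u_n\to1$, and $\rho_nu-\mu_n\to0$ because $\rho_n=O(\lambda^{-1/2})$. We claim that the points
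$$\mathbf z_p=\big(t_p,\ u(H_p-\Lambda_p-u),\ G_p\big),\qquad p\in\mathcal W,$$
converge to a Poisson process with intensity
$$\mathsf m=N(0,1)\otimes e^{-y}dy\otimes N(0,\theta-\rho^21_{\{j=0\}}).$$
This combines Berman's (1964) theory of Gaussian extremes with the concomitants of David and Galambos (1974). We give a direct proof.

Let $A$ be a finite union of boxes in $[-T,T]\times[-T,\infty)\times\mathbb R$. Mills' ratio and a Riemann sum give $\sum_pP(\mathbf z_p\in A)\to\mathsf m(A)$. The sum has $O(\omega)$ nonzero terms, each $O(1/\omega)$, and $\mathbf z_p\in A$ forces $H_p\ge u-o(1)$. To find the $k$th factorial moment of the number of points in $A$, fix $\gamma'\in(\gamma,1)$ and a small $\epsilon>0$.

First take $k$ indices whose gaps all exceed $\omega^\epsilon$. By Lemma 3.1(c), the covariances between their pairs $(H_p,G_p)$ are $O(n^{-c})$ for some $c>0$. The joint density is then $1+o(1)$ times the product of the marginal densities on $[-\ell,\ell]^{2k}$. Both have mass $o(\omega^{-k})$ outside this cube. These tuples contribute $\mathsf m(A)^k+o(1)$.

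Any other tuple of distinct indices splits, at its gaps exceeding $\omega^\epsilon$, into $i<k$ clusters. There are $O(\omega^{i+k\epsilon})$ such tuples. Take the standardized sum of two $H_p$ from one cluster, and a single $H_p$ from each other cluster. These $i$ variables are asymptotically uncorrelated. Distinct $H_p$ have correlation at most $\gamma'$ in modulus, so the standardized sum must exceed $(u-o(1))\sqrt{2/(1+\gamma')}$. The probability is thus at most
$$\omega^{-(i-1)-2/(1+\gamma')+o(1)}.$$
These tuples contribute $o(1)$ once $k\epsilon<2/(1+\gamma')-1$.

The counts are therefore asymptotically Poisson with the stated means, and Kallenberg's criterion (see Leadbetter, Lindgren and Rootzén, 1983) proves the claim. Moreover, $\bar\Phi(z+x)\le\bar\Phi(z)e^{-zx}$ for $z,x\ge0$. Hence the expected number of points above a fixed height with $|t_p|>T$ is at most $C\omega^{-1}\sum_{|t_p|>T}e^{-t_p^2/3}$, which is uniformly small for large $T$.

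It follows that the two highest points converge to those of the Poisson process. In particular:

- $t_{p^\circ}$ and $G_{p^\circ}$ converge to independent normal variables, with the laws appearing in $\mathsf m$;
- $H_{p^\circ}=u+o_P(1)$;
- $u$ times the gap between the two largest values of $H_p-\Lambda_p$ has an almost surely positive limit in distribution.

Finally, $\xi_r$ is independent of all the points, and
$$F^\circ_{r,p^\circ+j}=\sqrt{1-\theta}\,\xi_r+G_{p^\circ}+\rho_nH_{p^\circ}1_{\{j=0\}}.$$
Therefore
$$\big(t_{p^\circ},\ F^\circ_{r,p^\circ+j}-\mu_n1_{\{j=0\}}\big)\Rightarrow N(0,1)\otimes N(0,1-\rho^21_{\{j=0\}}).\tag{5}$$

*Step 4: return to the original variables.* We use Gaussian interpolation, as Chernozhukov, Chetverikov and Kato (2015) and Koike (2019) do for maxima. See Imaizumi and Otsu (2020) for Gaussian approximation of maximizers.

Let $\mathbf Y$ collect the $F_{mp}$ and $U_p$ for $p\in\mathcal W\cup(\mathcal W+1)$. Let $\mathbf Y^\circ$ be its Gaussian version from Step 3, taken independent of $\mathbf Y$. We have
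$$\mathrm{Cov}(F_{mp},F_{m'p'})=1_{\{m=m'\}}\frac{\mathrm{tr}(\Pi_p\Pi_{p'})}{\sqrt{\nu_p\nu_{p'}}},\qquad \mathrm{Cov}(F_{mp},U_{p'})=0.$$
By Lemma 3.1(a), the two covariance matrices differ entrywise by $O(p_0^{-1/5})$.

For a finite-dimensional standard normal vector $\mathbf g$, each $Y_i$ is either $\mathbf g^T\mathbf A_i\mathbf g-\mathrm{tr}\mathbf A_i$ or $\mathbf a_i^T\mathbf g$. Here $\mathbf a_i$ is a unit vector, and $\mathbf A_i$ has Frobenius norm $O(1)$ and operator norm $O(p_0^{-1/2})$. Let $\Gamma_{ii'}$ be the inner product of $\nabla Y_{i'}$ with $\mathbf A_i\mathbf g$ or $\mathbf a_i$, respectively. Gaussian integration by parts gives
$$E[Y_i\varphi(\mathbf Y)]=\sum_{i'}E[\Gamma_{ii'}\partial_{i'}\varphi(\mathbf Y)].$$
Each $\Gamma_{ii'}$ is a polynomial of degree at most two, with mean $\mathrm{Cov}(Y_i,Y_{i'})$ and variance $O(1/p_0)$. Hypercontractivity yields $E\max|\Gamma_{ii'}-E\Gamma_{ii'}|=O(\ell/\sqrt{p_0})$. Differentiating $E\Psi(\sqrt t\,\mathbf Y+\sqrt{1-t}\,\mathbf Y^\circ)$ in $t$ now gives, for smooth $\Psi$ with bounded derivatives,
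$$|E\Psi(\mathbf Y)-E\Psi(\mathbf Y^\circ)|\le Cp_0^{-1/5}\sup\sum_{i,i'}|\partial_{ii'}\Psi|.\tag{6}$$

Let $g_p$, $p\in\mathcal W$, be the probability weights proportional to $\exp(\ell^2V_p)$. For a smooth, compactly supported $\varphi$, put
$$\Psi_1=\sum_pg_p^2,\qquad\Psi_2=\sum_pg_p\,\varphi\big(t_p,\ F_{r,p+j}-\mu_n1_{\{j=0\}}\big).$$
The absolute first and second derivatives of $g_p$ sum to $O(\ell^2g_p)$ and $O(\ell^4g_p)$. So the right side of (6) is $O(\ell^4p_0^{-1/5})\to0$ for both functions.

Under $\mathbf Y^\circ$, the gap found in Step 3 gives $g_{p^\circ}\to1$ in probability, since $\ell^2/u\gg\log|\mathcal W|$. Hence $E\Psi_1(\mathbf Y)\to1$, and the largest weight also tends to one under $\mathbf Y$. With probability tending to one, the largest $V_p$ then exceeds all others by at least $\ell^{-2}$. This is larger than the error in (4), so the maximizer of $V_p$ is $\hat p$. Consequently
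$$E\varphi\big(t_{\hat p},\ F_{r,\hat p+j}-\mu_n1_{\{j=0\}}\big)=E\Psi_2(\mathbf Y)+o(1)=E\Psi_2(\mathbf Y^\circ)+o(1).$$
Thus (5) holds with $\hat p$ and $F$ in place of $p^\circ$ and $F^\circ$. Combining this with (3) proves the theorem. $\square$

### Proof of Corollary 3.3

As $p\to\infty$, the test rejects when $Z_r(p)\ge z_\alpha+o(1)$. If $\lambda/\log n\to c$, then $\mu_n\to\theta\sqrt{3s/\{(4s+2)Mc\}}$, and $\rho_n\to0$ when $c>0$. Theorem 3.2 gives the limit in (a), and the equivalence follows by taking subsequences. The formula in (b) follows from the second vector in Theorem 3.2. For $\lfloor p_0\rfloor$ it follows from (3) and the central limit theorem. $\square$

### Proof of Theorem 3.4

Both rules select every predictor with p-value at most $q/M^2$, and none with p-value above $q$. We may restrict attention to $p\in[p_0/2,2p_0]$.

If $r\in I_0$, the reduced model has $\|e\|\ge\|\beta_r\|_K>0$. Expansion (2), which does not require $\beta_r$ to be small, gives $T_r(p)\ge cn$ uniformly for some $c>0$, with probability tending to one. Then $\pi_r(p)\le2^{\nu_p/2}e^{-cn/4}\le q/M^2$. So all relevant predictors are selected.

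Now let $r\notin I_0$, $z_n=\sqrt{2\log(1/q)}$ and $m_n=\mu_n1_{\{j=0\}}$. By Cramér's moderate deviation theorem,
$$P\big(\chi^2_{\nu_p}>\nu_p+z\sqrt{2\nu_p}\big)=\bar\Phi(z)(1+o(1))\quad\text{uniformly for }0\le z\le\ell.$$

Suppose that $z_n-m_n\to\infty$, and take $z=\min\{(z_n+m_n)/2,\ell\}$. By Theorem 3.2, $Z_r(\hat p+j)\le z$ with probability tending to one. On this event $\pi_r(\hat p+j)\ge\bar\Phi(z)/2>q$ for large $n$, because $z_n-z\to\infty$. So $r$ is not selected.

Otherwise, $z_n-m_n$ is bounded above along a subsequence. Along it, the event $Z_r(\hat p+j)\ge z_n+2\sqrt{\log M}$ implies $\pi_r(\hat p+j)\le q/M^2$. By Theorem 3.2 its probability is bounded away from zero, and it tends to one if $z_n-m_n\to-\infty$. Taking $j=0$ gives (a), and taking $j=1$ gives (b). $\square$

## References

- Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48.
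- Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.
- Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.
- de Boor, C., DeVore, R. and Ron, A. (1994). Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. *Trans. Amer. Math. Soc.* 341.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.
- Collazos, J. A. A., Dias, R. and Zambom, A. Z. (2016). Consistent variable selection for functional regression models. *J. Multivariate Anal.* 146. arXiv:1506.03426.
- David, H. A. and Galambos, J. (1974). The asymptotic theory of concomitants of order statistics. *J. Appl. Probab.* 11.
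- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419.
- Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83.
- Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41.
- Imaizumi, M. and Otsu, T. (2020). On Gaussian approximation for M-estimator. Preprint.
- Kang, B. (2021). Inference in nonparametric series estimation with specification searches for the number of series terms. *Econometric Theory* 37.
- Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47.
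- Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.
- Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.
- Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.
- Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B* 84.
- Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.
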